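# Minimax Theorems for the Infinite-Degree U-process

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper we determine how much can be gained by replacing an infinite-degree U-process with an arbitrary estimator of its mean. Error is measured uniformly over a countable, uniformly bounded class of kernels of degree $m$, and in the worst case over a model containing all finitely supported distributions. If the kernels are bounded by $K$ and the U-process on $n$ observations has risk $\Delta$, we show that every estimator has risk at least $c\Delta e^{-C\lambda}$, where

$$\lambda=\frac{m^2}{n}+\Big(\frac{m^2}{n}\min\{m,\log_+(K/\Delta)\}\Big)^{1/2}.$$

No entropy condition is needed. For all $m\le n$ and $0<\Delta\le K$ we construct a class that attains this bound, apart from the values of $c$ and $C$. It follows that the U-process is minimax within a constant factor for all such classes if and only if $m=O(n^{1/3})$. For kernels bounded by one, uniformly consistent estimation always implies the distribution-free uniform law of large numbers if and only if $m=O(n^{1/2})$.

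Keywords: U-statistic, minimax lower bound, uniform weak law of large numbers, symmetrization, polynomial method.

## 1 Introduction

The classical case for a U-statistic is that it has the smallest variance among unbiased estimators (Halmos, 1946). This leaves open whether a biased estimator can do much better, especially when the degree grows with the sample size and many parameters are estimated at once. In this paper we answer that question for worst-case risk in the nonparametric model. Given i.i.d. observations $X_1,\dots,X_n$ from $P$ and a kernel $h$ of degree $m\le n$, write

$$U_{n,m}h=\frac{1}{(n)_m}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}h(X_{i_1},\dots,X_{i_m}),\qquad (n)_m=\frac{n!}{(n-m)!}.$$

When $m$ may grow with $n$ and $h$ ranges over a class $\mathcal H$, Heilig and Nolan (2001) call this collection an *infinite-degree U-process* (IDUP). Examples include the renewal estimator of Frees (1986) and subsampling distributions.

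Heilig and Nolan prove a uniform weak law for Euclidean classes with fixed constants and kernels bounded by $K_m$, under the growth condition

$$K_m\,m\log m/n^{1/2}\to0. \tag{1}$$

The weak law itself does not stop at $m=n^{1/2}$, since the blocking argument of Hoeffding (1963) bounds a U-process by an empirical process with $\lfloor n/m\rfloor$ terms. We show that its *converse* does stop there. Suppose the kernels are bounded by one and $m=O(n^{1/2})$. If any estimator is consistent uniformly in $h$ and $P$, then so is the IDUP. If instead $m/n^{1/2}\to\infty$, there are classes for which a constant estimator is uniformly consistent and the IDUP is not.

Both facts come from a finite-sample comparison. We bound the minimax risk of a given class from below by the risk of its own U-process, times an explicit factor, and we show by example that the exponent of the factor has the right order.

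Section 2 gives notation and the main theorems, and Section 3 describes the examples. Section 4 collects some inequalities. The lower bound is proved in Sections 5 and 6, and the remaining proofs are in the Appendix.

## 2 Notation

Let $\mathcal H$ be a countable class of measurable functions from $S^m$ to $[-K,K]$, where $S$ is a measurable space. We identify a set with its indicator, write $\mathbb P$ for expectation, and write $P^mh$ for the integral of $h$ under the product measure. Averaging a kernel over permutations of its arguments preserves $U_{n,m}h$, $P^mh$ and the bound $K$, so we need not assume symmetry. The letters $c$ and $C$ denote positive absolute constants.

**Risk** Let $\mathcal P$ be any set of distributions on $S$ that contains all the finitely supported ones, that is, all finite mixtures of point masses $\delta_x$. The parameter of interest is

$$\theta(P)=(P^mh)_{h\in\mathcal H}.$$

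Fix $1\le p<\infty$. For a vector indexed by $\mathcal H$ put $\|v\|=\sup_h|v_h|$, and for a random vector put $\|Z\|_p=(\mathbb P\|Z\|^p)^{1/p}$. The risk of the U-process and the minimax risk are

$$\Delta_n=\sup_{P\in\mathcal P}\|U_{n,m}-\theta(P)\|_p,\qquad R_N=\inf_{\hat\theta}\sup_{P\in\mathcal P}\|\hat\theta(X_1,\dots,X_N)-\theta(P)\|_p ,$$

where the infimum is over all estimators. Clearly $R_n\le\Delta_n\le 2K$. The statement $\Delta_n\to0$ is the distribution-free uniform law of large numbers in $p$th mean. When $K$ stays bounded, it is equivalent to the weak law holding uniformly in $P$.

Throughout, $\tau=m^2/n$, and for $\varepsilon>0$,

$$\lambda(\varepsilon)=\tau+\big(\tau\min\{m,\log_+(1/\varepsilon)\}\big)^{1/2}.$$

**Main Results** The first theorem applies to each class separately, and it allows the competing estimator a larger sample.

**Theorem 1 (Minimax lower bound)** *Let $1\le m\le n\le N$. For every $\mathcal H$ and $\mathcal P$ as above with $\Delta_n>0$,*

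$$R_N\ \ge\ \frac cp\Big(\frac nN\Big)^3\,\Delta_n\,\exp\{-C\lambda(\Delta_n/K)\}.$$

**Theorem 2 (Sharpness)** *Let $S=\{1,2,\dots\}$, $1\le m\le n$ and $0<\varepsilon\le1$. There is a countable class of kernels of degree $m$, bounded by one, for which $\Delta_n=\varepsilon$ and, for every $N$,*

$$R_N\ \le\ \sup_{P}\|\theta(P)\|\ \le\ 3\varepsilon\exp\{-\lambda(\varepsilon)/68\}.$$

In the corollaries, $p$ is fixed and a sequence $m=m(n)\le n$ is given. The space, the model and the class are arbitrary subject to the assumptions above, and they may change with $n$.

**Corollary 3 (Optimality within a constant factor)**

1. *The relation $\Delta_n=O(R_n)$ holds for every sequence of classes if and only if $m^3=O(n)$.*
2. *Fix $\gamma>0$. The same relation holds for every sequence of classes with $\Delta_n\ge Kn^{-\gamma}$ if and only if $m^2\log n=O(n)$.*

**Corollary 4 (Converse to the uniform law of large numbers)** *Let $K=K(n)\ge1$ be given. The following are equivalent:*

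1. *For every sequence of classes bounded by $K(n)$, $R_n\to0$ implies $\Delta_n\to0$.*
2. $m^2\min\{m,\log(eK)\}=O(n)$.

Theorem 1 is proved in Section 6. Theorem 2 and the corollaries are proved in the Appendix.

**Comparison of conditions** For $K\ge1$ and $m\ge2$, condition (1) implies the second condition of Corollary 4. Throughout the range (1), therefore, no change of estimator can enlarge the family of classes that admit uniformly consistent estimation. This holds whether or not the classes are Euclidean.

Our results compare worst-case risks, not risks at a fixed $P$. The constants in the exponents of Theorems 1 and 2 do not match. The classes in Theorem 2 are large, and we do not claim that the thresholds are sharp for a single kernel or for Euclidean classes with fixed constants.

**Related work** The upper bounds of Heilig and Nolan have been developed by Song, Chen and Kato (2019), Ritzwoller and Syrgkanis (2026), and Minsker and Yao (2026). These papers bound the deviations of the U-statistic or of its linearization error, whereas Theorem 1 concerns all estimators. Asymptotic efficiency for a fixed smooth functional goes back to Koshevnik and Levit (1976). Schick and Wefelmeyer (2004) prove it for a particular U-statistic of increasing degree.

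For $m=1$ and indicator kernels, the equivalence of uniform estimation and uniform convergence belongs to classical Vapnik–Chervonenkis theory. Juditsky and Nemirovski (2009) give finite-sample optimality within a constant factor for a single linear functional. We know of no earlier result of this kind for arbitrary classes of kernels of growing degree.

The idea of extrapolating in the size of the atoms of a distribution comes from the polynomial method for the quantum collision problem (Aaronson and Shi, 2004; Zhandry, 2012). It is related to the signed mixture representations studied by Janson (2018). Our second example adapts the algorithm of Brassard, Høyer and Tapp (1998), with a Chebyshev polynomial in place of quantum search. The exponent $(m^3/n)^{1/2}$ also governs the trade-off between degree and error for permutation testing (Sherstov and Thaler, 2019). What connects these ideas to minimax risk is the exchange argument of Section 5.

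## 3 Example

Take $S=\{1,2,\dots\}$. Both of our classes are indexed by the subsets $A\subset S$ with exactly $n$ elements. The first consists of the indicators

$$f_A(x_1,\dots,x_m)=\{x_1,\dots,x_m\text{ are distinct elements of }A\}.$$

For $m=n$ this is the usual extremal example for polarization constants (Janson, 2018, Example 2.13). If the observations are distinct and $A$ is the observed set, then $U_{n,m}f_A=1$. Yet when $\tau$ is large, $m$ independent draws from any distribution on $A$ are likely to contain a tie.

**Lemma 5** *The class $\{f_A\}$ has $\Delta_n\ge1$ and $\Delta_{2n}\le e^{(1-\tau)/4}$. For all $P$ and $A$, $0\le P^mf_A\le e^{(1-\tau)/2}$.*

The second class detects ties more efficiently by using negative values. Let $d$ be an integer with $\max(1,\tau/8)\le d\le m/4$, and let $y_1,\dots,y_d\in(-1,1)$ be the zeros of the Chebyshev polynomial $T_d$. Put

$$k=\lfloor m/2\rfloor,\quad t=\lfloor m/(4d)\rfloor,\quad a=\frac{k}{en},\quad u_j=a+\frac{1-y_j}{t},\quad \beta_j=\frac{1-1/u_j}{t+1}.$$

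Since $d(t+1)\le m/2$, we can fix $d$ disjoint blocks of $t+1$ positions among the last $m-k$ arguments. Let $V_j$ count the arguments in the $j$th block that belong to $\{x_1,\dots,x_k\}$. Define

$$g_A(x_1,\dots,x_m)=\{x_1,\dots,x_k\text{ are distinct elements of }A\}\prod_{j=1}^d\big(\{V_j=0\}+\beta_j\{V_j=1\}\big).$$

**Lemma 6** *The class $\{g_A\}$ is bounded by $4^d$ and has $\Delta_n\ge1$. For all $P$ and $A$,*

$$|P^mg_A|\le3\exp\{-(\tau d)^{1/2}/12\}.$$

**Comments** Lemma 5 shows that when $m^2/n\to\infty$, the distribution-free uniform law can fail with $n$ observations and hold with $2n$, for the same kernels. For kernels bounded by one this is impossible when $m^2=O(n)$, by Theorem 1 with $N=2n$ and the inequality $R_{2n}\le\Delta_{2n}$.

To illustrate the lower bound, consider all lifetime distributions on $[1,\infty)$ and a horizon $t_0\ge1$, which may grow with $n$. With $m=\lfloor t_0\rfloor$, Frees' estimator is unbiased for the renewal function on $[0,t_0]$. Its kernels $\sum_{j\le m}\{x_1+\dots+x_j\le t\}$ are bounded by $K=m$, and right continuity lets us use countably many $t$. At $t=t_0$, their means under $\delta_1$ and $\delta_{2t_0}$ differ by $m$. Lemma 9 below then gives $\Delta_n/K\ge1/(8n)$. Hence Frees' estimator is minimax within a constant factor, in the supremum norm on $[0,t_0]$, whenever $t_0^2\log n=O(n)$.

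## 4 Preliminaries

We use Chernoff's bound in the following form: a binomial variable with mean $\mu$ falls outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. We also use

$$e^{-\tau}\le (n)_m/n^m\le e^{-m(m-1)/2n}\le e^{(1-\tau)/2}. \tag{2}$$

For the first inequality, put $x=m/n$ and note that

$$\sum_{l=0}^{m-1}\log(1-l/n)\ge n\int_0^x\log(1-y)\,dy=n[-(1-x)\log(1-x)-x]\ge-nx^2 .$$

The next lemma is the two-constants theorem (Ransford, 1995, Section 4.3) for a half disc. The harmonic measure of the arc, seen from $\zeta$, is $(4/\pi)\operatorname{Re}\arctan(\zeta/\rho)$.

**Lemma 7 (Two-constants inequality)** *Let $\rho>1$, and let $g$ be analytic near $\{|\zeta|\le\rho,\ \operatorname{Re}\zeta\ge0\}$. Suppose $|g|\le M_0$ on the diameter and $|g|\le M_1$ on the arc. Then $|g(1)|\le M_0^{1-\omega}M_1^{\omega}$, where $\omega=(4/\pi)\arctan(1/\rho)$.*

**Lemma 8 (Extrapolation inequality)** *Let $\alpha,\kappa>0$, and let $f$ be a polynomial of degree at most $m$ satisfying the following conditions:*

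1. $|f(z)|\le\alpha z^3(1+4mz/n)^m$ *for real $z\ge1$.*
2. $|f(z)|\le\kappa e^{2\tau x}$ *whenever $x\ge1$ and $z$ is complex with $|z|\le x$.*

*If $0<u\le\min\{\kappa,|f(0)|/64\}$, then*

$$u\le\alpha\exp\Big\{108\tau+39\big(\tau\min\{m,\log(\kappa/u)\}\big)^{1/2}\Big\}.$$

*Proof.* Put $\beta=4m/n$ and substitute $z=1-\zeta^2$. The point $\zeta=1$ corresponds to $z=0$. For purely imaginary $\zeta$, the number $z$ is real and at least one, and

$$|1+\zeta|^2=z,\qquad |\sqrt{1+\beta}+\sqrt\beta\,\zeta|^2=1+\beta z.$$

Consider the rational function

$$f(1-\zeta^2)\,(1+\zeta)^{-6}\,(\sqrt{1+\beta}+\sqrt\beta\,\zeta)^{-2m}.$$

It has no pole in the closed right half plane, vanishes at infinity, and is bounded by $\alpha$ on the imaginary axis. The maximum principle at $\zeta=1$ gives

$$u\le\alpha(\sqrt{1+\beta}+\sqrt\beta)^{2m}\le\alpha e^{2m\sqrt\beta}=\alpha e^{4\sqrt{\tau m}}. \tag{3}$$

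Next take $\rho\ge3$ and apply Lemma 7 to

$$g(\zeta)=f(1-\zeta^2)\,(1+\zeta)^{-6}\,e^{-4\tau(1-\zeta^2)}.$$

On the diameter $|g|\le\alpha$, because $(1+\beta z)^m\le e^{4\tau z}$. On the arc $|1+\zeta|\ge1$ and $|1-\zeta^2|\le2\rho^2$, so $|g|\le\kappa e^{12\tau\rho^2}$. Writing $L=\log(\kappa/u)\ge0$, we obtain

$$(1-\omega)\log(u/\alpha)\le\omega\,(L+12\tau\rho^2).$$

Since $\omega\le3/(2\rho)\le1/2$, it follows that $\log(u/\alpha)\le3L/\rho+36\tau\rho$. The choice $\rho=3+(L/\tau)^{1/2}$ bounds this by $108\tau+39(\tau L)^{1/2}$. Together with (3), this proves the lemma. □

## 5 Exchange symmetrization technique

In this section $\mathcal H$ is finite, and $\hat\theta$ is an estimator based on $N\ge n$ observations with

$$\|\hat\theta-\theta(Q)\|_p\le r\quad\text{under every finitely supported }Q. \tag{4}$$

We show that $\theta$ takes nearly the same value at suitable reweightings of two independent samples. The argument does not use the degree of the kernels. We begin with Le Cam's two-point method.

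**Lemma 9 (Range inequality)** *For finitely supported $Q$ and $Q'$, $\|\theta(Q)-\theta(Q')\|\le8Nr$.*

*Proof.* Let $Q_j=Q+j(Q'-Q)/(2N)$ for $0\le j\le2N$. Samples of size $N$ from $Q_j$ and $Q_{j+1}$ can be coupled to coincide with probability at least $1/2$. On that event the two estimates agree, so (4) gives

$$2^{-1/p}\|\theta(Q_j)-\theta(Q_{j+1})\|\le2r.$$

Sum over $j$. □

The next lemma rests on the familiar fact that an estimator cannot locate atoms it has not observed.

**Lemma 10 (Sign inequality)** *Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and let*

$$Q_\sigma=\nu+\sum_{j=1}^ka_j\delta_{x_j(\sigma_j)}$$

*be a probability measure. Here $\nu$ is a fixed, finitely supported, nonnegative measure, the points $x_j(\pm1)$ are fixed, and $0\le a_j\le1/(8N)$. Then*

$$\|\theta(Q_\sigma)-\theta(Q_{-\sigma})\|_p\le18pr.$$

*Proof.* Consider a sample whose size is Poisson with mean $4N$. If it has at least $N$ points, apply $\hat\theta$ to the first $N$. Otherwise return $\theta(Q_0)$, for a fixed finitely supported $Q_0$. The second case has probability at most $4^Ne^{-3N}\le5^{-N}$. By Lemma 9, the risk of this procedure under any finitely supported distribution is at most

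$$r+8Nr\,5^{-N/p}\le3pr=:r'.$$

Such a sample from $Q_\sigma$ can be generated in three steps. Draw a Poisson process with intensity $4N\nu$. Add $M_j$ copies of $x_j(\sigma_j)$, where the $M_j$ are independent Poisson variables with means $4Na_j$. Then put the points in random order.

Because $\mathbb P\{M_j>0\}\le1/2$, we can couple $M_j$ with a variable $M_j'$ of the same law so that $M_jM_j'=0$. Take these pairs independent of one another and of $\sigma$, and call the whole array $\mathbf M$. Generate one sample from the $M_j$ and another from the $M_j'$, using the same $\sigma$ but independent Poisson processes and orderings. Let $Z$ and $Z'$ be the resulting estimates. Each is within $r'$ of $\theta(Q_\sigma)$ in the norm $\|\cdot\|_p$.

Given $\mathbf M$, the two samples involve disjoint sets of signs, so $Z$ and $Z'$ are conditionally independent. Thus

$$v(\mathbf M):=\mathbb P[Z'\mid\mathbf M]=\mathbb P[Z'\mid\mathbf M,Z].$$

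Jensen's inequality gives $\|Z-v(\mathbf M)\|_p\le\|Z-Z'\|_p\le2r'$, and therefore

$$\|\theta(Q_\sigma)-v(\mathbf M)\|_p\le3r'.$$

Since $(-\sigma,\mathbf M)$ has the same law as $(\sigma,\mathbf M)$, this bound also holds for $Q_{-\sigma}$. The triangle inequality gives $6r'=18pr$. □

Now fix $P\in\mathcal P$, and let $(X_i)$ and $(X_i')$ be independent infinite i.i.d. sequences from $P$. For a probability vector $w$ with finitely many nonzero entries, define

$$D(w)=\Big\|\theta\Big(\sum_iw_i\delta_{X_i}\Big)-\theta\Big(\sum_iw_i\delta_{X_i'}\Big)\Big\|_p .$$

This quantity is unchanged by reordering the weights or appending zeros. Lemma 10 cannot remove a heavy atom in one step. But if the weights descend gradually to zero, an observation can be removed by exchanging it repeatedly with a slightly lighter one.

**Lemma 11 (Exchange inequality)** *Let $b$ and $s$ be positive integers. Suppose that $w_1\ge w_2\ge\cdots$, that $w_i=0$ for $i>bs$, and that $w_i-w_{i+s}\le1/(8N)$ for all $i$. Then $D(w)\le36pbr$.*

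*Proof.* Write $F(X)=\theta(\sum_iw_i\delta_{X_i})$. Let $\pi$ be a permutation of the positive integers that exchanges disjoint pairs of the form $\{i,i+s\}$ and fixes all other indices. We first show that

$$\|F(X)-F(X\circ\pi)\|_p\le18pr. \tag{5}$$

Attach an independent sign to each pair, and let $X^\sigma$ be the sequence obtained by exchanging the pairs with negative signs. Then $(X^\sigma,X^{-\sigma})$ has the law of $(X,X\circ\pi)$. The contribution of the pair $\{i,i+s\}$ to $\sum_lw_l\delta_{X^\sigma_l}$ is

$$w_{i+s}(\delta_{X_i}+\delta_{X_{i+s}})+(w_i-w_{i+s})\,\delta_{X_i^\sigma}.$$

Only the last term depends on the sign, and only finitely many pairs carry weight. Lemma 10, applied conditionally on $X$, proves (5).

Divide the positive integers into consecutive blocks of length $s$, numbered $1,2,\dots$. Perform $2b$ moves. At odd-numbered moves, exchange the contents of blocks $(1,2),(3,4),\dots$. At even-numbered moves, exchange the contents of blocks $(2,3),(4,5),\dots$. The sequence remains i.i.d. after every move, so (5) applies to each of them.

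Follow the observations that start in block $j\le b$. If $j$ is odd, they advance at every move and finish in block $j+2b$. If $j$ is even, they reach block 1 after $j-1$ moves, stay there for one move, and then advance, finishing in block $2b-j+1$. In both cases they finish beyond block $b$.

The initial and final values of $F$ therefore depend on disjoint sets of observations, and their distance is $D(w)$. Adding (5) over the $2b$ moves completes the proof. □

We apply the lemma to random weights. For real $z\ge1$, let $w_1,\dots,w_n$ be i.i.d. and independent of the samples, with

$$w_i\ \text{uniform on }(0,2z]\ \text{with probability }1/z,\qquad w_i=0\ \text{otherwise}. \tag{6}$$

Let $\mathbb P_z$ denote expectation over the weights alone. Put $W=\sum_iw_i$, and set $D(w/W)=0$ when $W=0$.

**Lemma 12 (Random weights)** *With $\ell=N/n$,*

$$[\mathbb P_zD(w/W)^2]^{1/2}\le Cp(\ell z)^3r.$$

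*Proof.* Split $(0,2z]$ into $J=\lceil128\ell z\rceil$ cells of equal length. The number of weights in each cell is binomial with mean $\mu=n/(zJ)$. Let $G$ be the event that all these counts lie in $[\mu/2,2\mu]$. Its complement has probability at most $2Je^{-\mu/8}$.

On $G$,

$$W\ge\frac\mu2\sum_{j=0}^{J-1}\frac{2zj}{J}=\frac{n(J-1)}{2J}\ge\frac n4 .$$

Also, every cell contains at least $s=\lceil\mu/2\rceil$ weights, and at most $2\mu J\le4Js$ weights are positive.

Arrange the weights in decreasing order $w_{(1)}\ge w_{(2)}\ge\cdots$ and append zeros. On $G$ we have $w_{(i)}-w_{(i+s)}\le4z/J$ for every $i$. Otherwise a whole cell, and hence at least $s$ weights, would lie strictly between these two values, although only $s-1$ ranks lie between them. After division by $W$, the differences are at most $16z/(Jn)\le1/(8N)$. Lemma 11 with $b=4J$ gives $D(w/W)\le144pJr$ on $G$.

Off $G$, Lemma 9 gives $D(w/W)\le8Nr=8\ell zJ\mu r$. Consequently

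$$\mathbb P_zD(w/W)^2\le(144pJr)^2+128\,\ell^2z^2J^3r^2\,\mu^2e^{-\mu/8}\le Cp^2(\ell z)^5r^2,$$

because $J\le129\ell z$ and $\mu^2e^{-\mu/8}$ is bounded. □

## 6 Extrapolation technique

The weights (6) have moments

$$\mathbb P_zw_1^k=\frac{2^k}{k+1}z^{k-1},\qquad k\ge1. \tag{7}$$

At $z=0$ the right side equals one for $k=1$ and zero for $k\ge2$. No random variable has these moments. Formally, however, they delete every term with a repeated index, and so they turn a weighted V-statistic into a U-statistic. Lemma 8 bounds the cost of passing from $z\ge1$ to $z=0$.

**Proof of Theorem 1** Take $r>R_N$ and an estimator with worst-case risk at most $r$. Fix $P\in\mathcal P$ and restrict all vectors to a finite subclass of $\mathcal H$. Then (4) holds. Let

$$\Delta'=\|U_{n,m}-\theta(P)\|_p$$

for this subclass and this $P$, and suppose $\Delta'>0$.

For $\mathbf i\in\{1,\dots,n\}^m$, let $Y_{\mathbf i}$ be the random vector with coordinates

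$$h(X_{i_1},\dots,X_{i_m})-h(X'_{i_1},\dots,X'_{i_m}).$$

Thus $\|Y_{\mathbf i}\|_p\le2K$. For $z\ge1$ define

$$q(z)=n^{-m}\sum_{\mathbf i}\mathbb P_z[w_{i_1}\cdots w_{i_m}]\,Y_{\mathbf i}.$$

If $\mathbf i$ has $j$ distinct entries, (7) shows that $\mathbb P_z[w_{i_1}\cdots w_{i_m}]=c_{\mathbf i}z^{m-j}$. Here $c_{\mathbf i}>0$, and $c_{\mathbf i}=1$ when $j=m$. So $q$ extends to a polynomial of degree at most $m-1$, with

$$q(0)=\frac{(n)_m}{n^m}\,(U_{n,m}-U'_{n,m}),$$

where $U'_{n,m}$ is computed from the second sample. By Jensen's inequality and (2),

$$\|q(0)\|_p\ge e^{-\tau}\Delta'. \tag{8}$$

We need a bound on the moments of $W$. Multiplying a product of $j$ weights by a weight with a new index leaves its expectation unchanged. Multiplying it by one of the at most $j$ weights already present multiplies its expectation by at most $2z$. Hence $\mathbb P_zW^{j+1}\le(n+2zj)\mathbb P_zW^j$, and

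$$\mathbb P_zW^j\le(n+2zj)^j. \tag{9}$$

For real $z\ge1$, homogeneity gives

$$q(z)=n^{-m}\,\mathbb P_z\Big[W^m\Big(\theta\Big(\sum_i\frac{w_i}{W}\delta_{X_i}\Big)-\theta\Big(\sum_i\frac{w_i}{W}\delta_{X'_i}\Big)\Big)\Big],$$

where the integrand is zero if $W=0$. Apply the Minkowski and Cauchy–Schwarz inequalities, followed by (9) and Lemma 12:

$$\|q(z)\|_p\le n^{-m}[\mathbb P_zW^{2m}]^{1/2}[\mathbb P_zD(w/W)^2]^{1/2}\le\alpha z^3(1+4mz/n)^m, \tag{10}$$

where $\alpha=Cp(N/n)^3r$.

By the Hahn–Banach theorem there is a real linear functional $\Lambda$, of norm one with respect to $\|\cdot\|_p$, such that $\Lambda q(0)=\|q(0)\|_p$. Let $f$ be the scalar polynomial obtained by applying $\Lambda$ to the coefficients of $q$. By (10), it satisfies the first condition of Lemma 8.

For $x\ge1$ and complex $z$ with $|z|\le x$, the positivity of the $c_{\mathbf i}$ and (9) give

$$|f(z)|\le2Kn^{-m}\,\mathbb P_xW^m\le2Ke^{2\tau x}.$$

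This is the second condition, with $\kappa=2K$.

By (8), we may take $u=e^{-\tau}\Delta'/64$ in Lemma 8. Then

$$\log(\kappa/u)\le\tau+5+\log_+(K/\Delta').$$

Since $(5\tau)^{1/2}\le\tau+2$, the exponent in that lemma is at most $C+C\lambda(\Delta'/K)$. We conclude that

$$\Delta'\le Cp(N/n)^3\,r\,\exp\{C\lambda(\Delta'/K)\}.$$

By monotone convergence, we can choose $P$ and the finite subclass so that $\Delta'$ approaches $\Delta_n$. The function $\lambda$ is continuous, so the inequality holds with $\Delta_n$ in place of $\Delta'$. Finally, let $r$ decrease to $R_N$. □

## 7 Appendix

**Proof of Lemma 5** Let $P$ be uniform on $\{1,\dots,M\}$ and let $M\to\infty$. With probability tending to one the $n$ observations are distinct, and then $U_{n,m}f_A=1$ for the observed set $A$. Meanwhile $\sup_AP^mf_A\le n/M\to0$. Thus $\Delta_n\ge1$.

Suppose nonnegative numbers $(v_x)_{x\in A}$ have sum at most $v$. By Maclaurin's inequality, the sum of $v_{x_1}\cdots v_{x_m}$ over ordered tuples of distinct elements of $A$ is at most $(n)_m(v/n)^m$. Taking $v_x=P\{x\}$ gives $P^mf_A\le(n)_m/n^m$, and (2) applies.

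Taking $v_x$ to be the number of occurrences of $x$ in a sample of size $2n$ gives

$$U_{2n,m}f_A\le\frac{2^m(n)_m}{(2n)_m}=\prod_{l=0}^{m-1}\frac{2n-2l}{2n-l}\le e^{-m(m-1)/4n}.$$

Both $U_{2n,m}f_A$ and $P^mf_A$ therefore lie in $[0,e^{-m(m-1)/4n}]$, which proves the bound on $\Delta_{2n}$. □

**Proof of Lemma 6** Since $1/u_j\le t/(1-y_j)$, we have

$$\max(1,|\beta_j|)\le\max\{1,1/(1-y_j)\}\le2/(1-y_j).$$

The polynomial $T_d$ has leading coefficient $2^{d-1}$ and $T_d(1)=1$, so $\prod_j(1-y_j)=2^{1-d}$. Hence $|g_A|\le4^d$. The kernel equals one when its arguments are distinct elements of $A$, and it vanishes when $x_1\notin A$. The first paragraph of the preceding proof therefore gives $\Delta_n\ge1$, now with $|P^mg_A|\le4^dn/M$.

Fix any $P$. Condition on $X_1,\dots,X_k$, and let $u$ be the $P$-measure of the set $\{X_1,\dots,X_k\}$. The $d$ factors in the product defining $g_A$ are conditionally independent. The $j$th has mean

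$$(1-u)^{t+1}+\beta_j(t+1)u(1-u)^t=(1-u)^t(1-u/u_j).$$

Comparing zeros and values at $u=0$, we see that the product of these means is

$$\phi(u)=(1-u)^{td}\,\frac{T_d(1+t(a-u))}{T_d(1+ta)}.$$

For $u\le a$, each of the means lies in $[0,1]$, so $|\phi(u)|\le1$.

For $a\le u\le1$, put $y=1+t(a-u)\le1$. If $y\ge-1$, then $|T_d(y)|\le1$. If $y<-1$, then

$$|T_d(y)|\le(2|y|)^d\le(2tu)^d\le e^{tud}.$$

Because $(1-u)^{td}\le e^{-tud}$, in both cases $|\phi(u)|\le1/T_d(1+ta)$.

Now $k\ge m/3$ and $t\ge m/(8d)$, so $ta\ge\tau/(72d)$. Also $T_d(1+x)\ge\frac12(1+\sqrt{2x})^d$ for $x\ge0$. Using $\tau/d\le8$, we obtain

$$T_d(1+ta)\ge\tfrac12\Big(1+\tfrac16(\tau/d)^{1/2}\Big)^d\ge\tfrac12\exp\{(\tau d)^{1/2}/12\}.$$

It remains to bound the probability that $X_1,\dots,X_k$ are distinct elements of $A$ and $u\le a$. On this event $en\sum_{i\le k}P\{X_i\}\le k$. Its probability is therefore at most

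$$e^k\Big(\sum_{x\in A}P\{x\}e^{-enP\{x\}}\Big)^k\le e^k\Big(n\cdot\frac1{e^2n}\Big)^k=e^{-k}.$$

Thus

$$|P^mg_A|\le e^{-k}+2\exp\{-(\tau d)^{1/2}/12\}.$$

Since $\tau\le m$ and $d\le m$, we have $k\ge m/3\ge(\tau d)^{1/2}/12$, and the lemma follows. □

**Proof of Theorem 2** Put $L=\min\{m,\log(1/\varepsilon)\}$ and $\lambda=\lambda(\varepsilon)=\tau+(\tau L)^{1/2}$. It suffices to find a class bounded by $1/\varepsilon$, with $\Delta_n\ge1$, whose means are all at most $3e^{-\lambda/68}$ in absolute value. We then multiply its kernels by $\varepsilon/\Delta_n\le\varepsilon$ and use the estimator zero.

If $L\le\max(4,\tau)$, then $\lambda\le2\tau+1$. The class of Lemma 5 works, because $e^{(1-\tau)/2}\le e^{3/4}e^{-\lambda/4}$.

If $L>\max(4,\tau)$, take $d=\lfloor L/4\rfloor$. Then $d\ge\max(1,L/8)\ge\max(1,\tau/8)$, $d\le m/4$, and $4^d\le1/\varepsilon$. Moreover

$$\lambda\le2(\tau L)^{1/2}\le2(8\tau d)^{1/2}.$$

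Since $24\sqrt8<68$, the class of Lemma 6 works. □

**Proof of Corollary 3** For every $\varepsilon$ we have $\lambda(\varepsilon)\le2(m^3/n)^{1/2}$. For $\varepsilon\ge n^{-\gamma}$ we also have $\lambda(\varepsilon)\le\tau+(\gamma\tau\log n)^{1/2}$. Sufficiency in both parts follows from Theorem 1 with $N=n$.

For necessity in the first part, apply Theorem 2 with $\varepsilon=e^{-m}$, for which $\lambda(\varepsilon)\ge(m^3/n)^{1/2}$. In the second part take $\varepsilon=n^{-\gamma}$. Along a subsequence on which $\tau\log n\to\infty$, we eventually have $m\ge\gamma\log n$, and so $\lambda(\varepsilon)\ge(\gamma\tau\log n)^{1/2}\to\infty$. □

**Proof of Corollary 4** Suppose the second condition holds. Then $\tau$ is bounded. If $\Delta_n\ge\eta$ along a subsequence, where $0<\eta<1$, then on that subsequence

$$\log_+(K/\Delta_n)\le(1+\log(1/\eta))\log(eK).$$

Hence $\lambda(\Delta_n/K)$ is bounded there, and Theorem 1 keeps $R_n$ away from zero.

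Conversely, suppose the second condition fails. Since

$$\tau\min\{m,\log(eK)\}\le\lambda(1/K)+\lambda(1/K)^2,$$

we have $\lambda(1/K)\to\infty$ along a subsequence. On it, take the class of Theorem 2 with $\varepsilon=1/K$ and multiply the kernels by $K$. For all other $n$, take the zero kernel. Then $R_n\to0$, while $\Delta_n=1$ infinitely often. □
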